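# The Limits of Tail Downweighting in Nonparametric Instrumental Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Downweighted Sobolev balls are compact parameter spaces whose elements may grow quickly in the tails. We determine how much growth the nonparametric instrumental variables model can tolerate. We consider a scalar regressor $X$ whose distribution given the instrument $Z$ lies in an exponential family, and we bound the second moment of the outcome but not that of the structural error. Under regularity conditions on the design and the weight $\mu_s$, a uniformly consistent estimator exists if and only if $\mathbb E(\mu_s(X)^{-1/2}\mid Z)$ is finite with positive probability. When this condition fails, the model is still identified, but no estimator has smaller worst case risk than the zero function at any sample size. For a standard bivariate normal design with correlation $\rho$ and weight $\exp(-\delta x^2)$, the condition is $\delta<1/(1-\rho^2)$, whereas Freyberger and Masten (2015) require $\delta<1/2$. For a known normal design and a class of regular weights, we also derive the minimax rate. It slows from a power of $\log n$ to a power of $\log\log n$ as the weight approaches the threshold.

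**JEL classification:** C14, C26

**Keywords:** Nonparametric Instrumental Variables, Weighted Sobolev Spaces, Minimax Lower Bounds, Trimming

## 1 Introduction

Consistency proofs for nonparametric estimators often start from a compact parameter space. For functions on the real line, the usual choice is a ball in a Sobolev norm with a weight $\mu_s$. The faster $\mu_s$ decays, the faster the functions in the ball may grow, roughly like $\mu_s^{-1/2}$. Freyberger and Masten (2015), henceforth FM, proved compactness for a large class of weights, including $\exp(-\delta x^2)$ for every $\delta$. So compactness itself places no limit on $\delta$.

Their applications suggest that endogeneity might. In mean regression, they avoid moment conditions on the regressor by weighting the least squares criterion (their proposition 12). They point out that this device is generally unavailable in the nonparametric instrumental variables (NPIV) model

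$$Y=g_0(X)+U,\qquad \mathbb E(U\mid Z)=0.$$

Their NPIV consistency result (proposition 14) instead uses assumptions which imply $\mathbb E(\mu_s(X)^{-1})<\infty$. This leaves open whether a tail condition is needed by their estimator only or by every estimator, and what the right condition is.

We answer this question for exponential family designs, the class for which Newey and Powell (2003) verified completeness. Under the regularity conditions of section 3, uniformly consistent estimation is possible if and only if

$$\mathbb P\Big(\mathbb E\big(\mu_s(X)^{-1/2}\mid Z\big)<\infty\Big)>0. \tag{C}$$

Thus FM's condition can be weakened in three ways. The exponent can be halved, the moment can be conditional, and it need only be finite on part of the instrument's support. It cannot be weakened further. If (C) fails, the minimax risk equals the radius of the parameter space for every $n$. This holds for a fixed, known, complete design and for any order of smoothness. The failure also occurs when the loss is the sup-norm over a bounded interval, because the tails of $g_0$ can hide its values at the center of the data.

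We then describe the approach to the threshold. For known designs that include the normal one, and regular weights, a single integral of the weight determines the minimax rate. Finally, in the normal design with a Gaussian weight beyond the threshold, we show that approximate and penalized minimizers of the polynomial sieve NPIV criterion can be inconsistent at a fixed distribution.

Two features of our model should be kept in mind. We bound the second moment of the observed outcome, but place no uniform bound on the variance of $U$, which would be a tail restriction on $g_0$ in its own right. Also, our lower bounds for arbitrary estimators concern worst case risk, and do not exclude estimators that converge at each fixed distribution.

Several strands of earlier work are related. Hall and Horowitz (2005), Chen and Reiss (2011), Chen and Christensen (2018), and Meunier, Li, Christensen, and Gretton (2024) derive minimax rates for NPIV. Their function classes are bounded in $L^2(P_X)$, which excludes the growth studied here. Chen and Pouzo (2012) allow unbounded regressors and give sufficient conditions for consistency of penalized estimators. Canay, Santos, and Shaikh (2013) and Freyberger (2017) study difficulties caused by designs that are close to incomplete ones, while our design does not vary. We know of no earlier necessary and sufficient condition on the weight.

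The analytic fact behind the normal case is known. It is the heat equation form of Hardy's (1933) uncertainty principle; see Escauriaza, Kenig, Ponce, and Vega (2016) and Cordero, Giacchi, and Malinnikova (2026). We use the classical Phragmén–Lindelöf argument from that literature. Our rate bounds use the modulus of continuity approach of Donoho and Liu (1991) and propagation of smallness by the three circles theorem. Integrals like the one in our rate appear in Markov–Bernstein inequalities for weighted polynomials (Nevai and Totik 1986, Levin and Lubinsky 1990).

Section 2 defines the norms and the model. Section 3 gives the threshold and section 4 the rates. Section 5 applies the results to sieve estimation, and section 6 concludes. All proofs are in the appendix.

## 2 Norms and model

Let $m\ge1$ be an integer and let $\mu_s:\mathbb R\to(0,\infty)$ be continuous. The *strong* norm and the parameter space are

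$$\|g\|_s^2=\sum_{j=0}^m\int |g^{(j)}(x)|^2\mu_s(x)\,dx,\qquad \Theta=\{g\in\mathscr W:\|g\|_s\le B\}.$$

Here $B>0$, and $\mathscr W$ is the Hilbert space of continuous functions with $m$ weak derivatives and finite strong norm. We write $\|\cdot\|_{m,2}$ for the same norm with weight one. Cutting off and mollifying shows that the space $C_c^\infty$ of smooth, compactly supported functions is dense in $\mathscr W$.

By the Arzelà–Ascoli theorem and weak compactness of balls, $\Theta$ is compact under locally uniform convergence. Its envelope $F(x)=\sup_{g\in\Theta}|g(x)|$ is finite and continuous. The *consistency* norm is

$$\|g\|_c=\sup_{x}|g(x)|\mu_c(x),$$

where $\mu_c\geq0$ is locally bounded, $\mu_c(0)>0$, and $\mu_c(x)F(x)\to0$ as $|x|\to\infty$. We allow seminorms such as the one with $\mu_c(x)=\mathbb 1(|x|\le1)$. Locally uniform convergence in $\Theta$ implies $\|\cdot\|_c$-convergence, so $\Theta$ is $\|\cdot\|_c$-compact. Moreover, $\|\cdot\|_c\le C\|\cdot\|_s$.

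Fix a distribution of the scalars $(X,Z)$, called the *design*, and a constant $\bar v>0$. Let $\mathcal P$ be the set of distributions $P$ of $(Y,X,Z)$ with this design such that $\mathbb E(Y^2)\le\bar v$ and

$$\mathbb E(Y-g_P(X)\mid Z)=0\quad\text{for some }g_P\in\Theta\text{ with }\mathbb E|g_P(X)|<\infty.$$

In all of our results $g_P$ is unique. Given $n$ iid observations, the minimax risk is

$$\mathcal R_n=\inf_{\widehat g}\sup_{P\in\mathcal P}\mathbb E_P\|\widehat g-g_P\|_c .$$

The estimator $\widehat g$ may depend on the design. The estimator $\widehat g=0$ shows that $\mathcal R_n\le\mathcal R_0\equiv\sup_{g\in\Theta}\|g\|_c$.

Let $Tg(z)=\mathbb E(g(X)\mid Z=z)$, and let $\|\cdot\|_Z$ be the $L^2(P_Z)$ norm. Constants $c,C>0$ may change from line to line and never depend on $n$ or $P$.

## 3 Uniform consistency

### 3.1 Designs and weight functions

**Assumption 1.** Given $Z=z$, the regressor has density $a(x)\exp(xz-\kappa(z))$ on $\mathbb R$, where the following hold.

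1. $a$ is positive and smooth, and the first $m$ derivatives of $\log a$ grow at most polynomially.
2. $Z$ has no atoms, and $\kappa(Z)\ge c_0Z^2-C_0$ almost surely for some constants $c_0,C_0>0$.

We have relabeled the instrument so that it equals the natural parameter. The inequality in part 2 holds whenever $Z$ is bounded, since $\kappa(z)\ge\log\int_{-1}^1a-|z|$. Assumption 1 implies completeness, by lemma 1 in the appendix.

Our leading example is the *normal design*. Here $(X,\tilde Z)$ is standard bivariate normal with correlation $\rho$, where $0<|\rho|<1$. Let $\sigma^2=1-\rho^2$ and $Z=\rho\tilde Z/\sigma^2$. Then assumption 1 holds with $a(x)\propto\exp(-x^2/(2\sigma^2))$ and $\kappa(z)=\sigma^2z^2/2$.

The weight enters our results through

$$D(x)=\log\frac{\mu_s(x)^{1/2}}{a(x)},$$

which measures how much more slowly functions in $\Theta$ grow than $1/a$.

**Assumption 2.** The limits $d_\pm=\lim_{x\to\pm\infty}D(x)/x$ exist in $[-\infty,\infty]$.

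Notice that

$$\mathbb E\big(\mu_s(X)^{-1/2}\mid Z=z\big)=e^{-\kappa(z)}\int e^{xz-D(x)}\,dx.$$

The integral is finite if $d_-<z<d_+$, and infinite if $z>d_+$ or $z<d_-$. Hence (C) is equivalent to $\mathbb P(d_-<Z<d_+)>0$.

### 3.2 The threshold

**Theorem 1** (Threshold)**.** Suppose assumptions 1 and 2 hold.

1. If (C) holds, then $\mathcal R_n\to0$.
2. If (C) fails, then $\mathcal R_n=\mathcal R_0$ for every $n$.

In the normal design with $\mu_s(x)=\exp(-\delta x^2)$, the function $D(x)$ equals $(\sigma^{-2}-\delta)x^2/2$ plus a constant. This gives the following result.

**Corollary 1** (Normal design)**.** In the normal design with $\mu_s(x)=\exp(-\delta x^2)$, we have $\mathcal R_n\to0$ if $\delta<1/(1-\rho^2)$. Otherwise $\mathcal R_n=\mathcal R_0$ for every $n$.

FM's assumptions require $\delta<1/2$ in this design. The true threshold always exceeds one, and it depends on the strength of the instrument. It diverges as $|\rho|\to1$, in line with FM's result for regression.

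Part 2 of theorem 1 rests on the next proposition.

**Proposition 1** (Dense graph)**.** Suppose assumptions 1 and 2 hold and (C) fails. Then $\{(\psi,T\psi):\psi\in C_c^\infty\}$ is dense in $\mathscr W\times L^2(P_Z)$.

The usual consistency argument uses compactness to show that an injective, continuous operator has a continuous inverse. Here compactness and injectivity hold, but continuity fails completely. Any structural function is arbitrarily close, in the strong norm, to one whose reduced form is arbitrarily close to any prescribed function.

In each distribution used to prove the lower bound, $g_P$ is smooth with compact support and $U$ is the sum of a normal variable and a bounded one. So the result does not come from distributions whose moments fail to exist.

Some restriction on the design is needed for part 2. Suppose $X=Z+V$, where $V$ is standard Laplace and independent of $Z$, and $Z$ has a positive continuous density $f_Z$. Then

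$$\int g_P\,\phi=\mathbb E\big(Y(\phi-\phi'')(Z)/f_Z(Z)\big)\qquad\text{for all }\phi\in C_c^\infty .$$

Each of these integrals can be estimated uniformly consistently, and compactness then gives $\mathcal R_n\to0$ for every weight.

### 3.3 Trimming on the instrument

Part 1 of theorem 1 follows from a result that does not use assumption 1. Trimming on the regressor destroys the moment condition, but trimming on the instrument preserves it. For a measurable $w:\mathbb R\to[0,1]$, define

$$\widehat S_n(g)=\sup_{t}\Big|\frac1n\sum_{i=1}^n(Y_i-g(X_i))\,w(Z_i)\,\mathbb 1(Z_i\le t)\Big|.$$

This is a trimmed version of an integrated moment criterion, as in Domínguez and Lobato (2004).

**Proposition 2** (Consistency with trimmed instruments)**.** Consider any design, and suppose the following hold.

1. $\mathbb E(F(X)w(Z))<\infty$.
2. If $g\in\Theta$ and $\mathbb E(g(X)w(Z)\mid Z)=0$ almost surely, then $g=0$.
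3. $\Theta_k\subseteq\Theta_{k+1}\subseteq\Theta$ for all $k$, the union of these sieve spaces is dense in $\Theta$ under locally uniform convergence, and $k_n\to\infty$.

Let $\widehat g\in\Theta_{k_n}$ minimize $\widehat S_n$ over $\Theta_{k_n}$ to within $1/n$. Then $\sup_{P\in\mathcal P}\mathbb E_P\|\widehat g-g_P\|_c\to0$.

This estimator uses the design only through the choice of $w$. With $w\equiv1$, the first condition follows from $\mathbb E(\mu_c(X)^{-1})<\infty$, where FM assume $\mathbb E(\mu_c(X)^{-2})<\infty$. In the setting of corollary 1 with $\delta<1/(1-\rho^2)$, the indicator of any bounded open interval works.

## 4 Rates of convergence

We next ask how the risk deteriorates as $D$ becomes smaller.

**Assumption 3.** There is a continuous function $\omega$ on $[1,\infty)$ with $\omega(1)=1$ such that the following hold.

1. $\omega(x)/x$ is nondecreasing.
2. Either $\omega(x)=x^2$, or $\omega(x)/x^p$ is nonincreasing for some $p<2$.
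3. $c\,\omega(|x|)\le D(x)\le C\,\omega(|x|)$ for all large $|x|$.

Define

$$\Xi(N)=\int_1^{\omega^{-1}(N)}\frac{\omega(x)}{x^2}\,dx .$$

**Theorem 2** (Minimax rate)**.** Suppose assumptions 1 and 3 hold and $\mu_c\le Ca$. Suppose $Z$ has a density with $e^{\kappa(z)}/f_Z(z)\le Ce^{Cz^2}$ for all $z\in\mathbb R$, as in the normal design. Then

$$\mathcal R_n\asymp\Xi(\log n)^{-(m-1/2)}\qquad\text{as }n\to\infty.$$

The estimator attaining this rate uses the design. Table 1 combines theorems 1 and 2 for the normal design, with the sup-norm over $[-1,1]$ as the loss.

| | $\mu_s(x)$ | Order of $\mathcal R_n$ |
|---|---|---|
| (1) | $(1+x^2)^\delta$, any $\delta$ | $(\log n)^{-(m-1/2)/2}$ |
| (2) | $\exp(-\delta x^2)$, $\delta<\sigma^{-2}$ | $(\log n)^{-(m-1/2)/2}$ |
| (3) | $\exp(-x^2/\sigma^2+\lvert x\rvert^p)$, $1<p<2$ | $(\log n)^{-(m-1/2)(1-1/p)}$ |
| (4) | $\exp(-x^2/\sigma^2+\lvert x\rvert)$ | $(\log\log n)^{-(m-1/2)}$ |
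| (5) | $\exp(-x^2/\sigma^2+\lvert x\rvert^p)$, $0<p<1$ | equal to $\mathcal R_0$ |
| (6) | $\exp(-\delta x^2)$, $\delta\ge\sigma^{-2}$ | equal to $\mathcal R_0$ |

Table 1

Cases (1) and (2) show that replacing polynomial weights by Gaussian weights costs nothing in rate, all the way up to the threshold. At the threshold the risk jumps to its largest possible value. Cases (3)–(5) resolve this jump. All six cases impose the same order of smoothness and use the same design and loss. The differences between them are due to the permitted tails.

## 5 Application to sieve NPIV estimation

Theorem 1 implies that the sieve NPIV estimator is not uniformly consistent beyond the threshold. Versions of it also fail at a fixed distribution.

Let $\Pi_n$ be the $n\times n$ least squares projection onto $k_n$ functions of the instrument. The criterion of Newey and Powell (2003) and FM is, up to sign,

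$$\widehat Q_n(g)=\frac1n\big\|\Pi_n\big(Y_i-g(X_i)\big)_{i\le n}\big\|_e^2,$$

where $\|\cdot\|_e$ is the Euclidean norm. In this section $\Theta_J$ is the set of polynomials in $\Theta$ of degree at most $J$.

**Proposition 3** (Inconsistency of sieve NPIV estimators)**.** Consider the normal design with $\mu_s(x)=\exp(-\delta x^2)$ and $\delta\ge1/(1-\rho^2)$. Fix $P\in\mathcal P$, and suppose $J_n\to\infty$ and $k_n/n\to0$.

1. For every $g^*\in\Theta$ there are $g_n\in\Theta_{J_n}$ with $\|g_n-g^*\|_s\to0$ and $\widehat Q_n(g_n)\xrightarrow{p}0$.
2. There is a sequence $\bar\lambda_n\to0$ such that, for all $\lambda_n\ge\bar\lambda_n$, any minimizer $\tilde g$ of $\widehat Q_n(g)+\lambda_n\|g\|_s$ over $\Theta_{J_n}$ satisfies $\|\tilde g\|_s\xrightarrow{p}0$.

FM allow any estimator that optimizes the criterion up to $o_p(1)$ (their footnote 14). By part 1, every point of $\Theta$ is the limit of such a sequence. The usual sufficient conditions for consistency of penalized estimators ask that the penalty vanish slowly enough. By part 2, slowly vanishing penalties here produce the limit zero, whatever the true function is. Both conclusions apply to the textbook model in which $g_P$ is linear and $U$ is normal.

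## 6 Conclusion

Exponential weights provide compact parameter spaces with very little restriction on the tails. With an endogenous regressor there is a limit to how far this can be taken. For the exponential family designs and weights considered here, the limit for uniform consistency is exactly condition (C). Trimming on the instrument attains it, and beyond it the data do not reduce the worst case risk.

Two questions remain open. We have not determined the rates in theorem 2 when the design must be estimated. We also have not determined the limit of the exact, unpenalized sieve minimizer at a fixed distribution beyond the threshold.

## A Some useful lemmas

Assumption 1 is maintained in lemmas 1–4. Lemmas 5–7 are general, and their arguments are standard.

**Lemma 1.** Let $g$ be continuous. Suppose $\int g(x)a(x)e^{xz}\,dx$ converges absolutely and equals zero for uncountably many real $z$. Then $g=0$.

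*Proof.* The integral converges absolutely on the convex hull of these $z$. It is therefore analytic in the vertical strip over the interior of that interval. Its zeros accumulate in the strip, so it vanishes there. Now apply uniqueness of Fourier transforms on a vertical line. □

**Lemma 2.** There are constants $C,K$ such that, for all $y\in\mathbb R$ and all $\phi\in C_c^\infty$ supported in $[y-1,y+1]$,

$$\|\phi/a\|_s\le C(1+|y|)^K\exp\Big(\sup_{|x-y|\le1}D(x)\Big)\|\phi\|_{m,2}, \tag{1}$$

$$F(y)a(y)\le C(1+|y|)^K\exp\Big(-\inf_{|x-y|\le1}D(x)\Big). \tag{2}$$

*Proof.* For $j\le m$, assumption 1 gives $|(a^{\pm1})^{(j)}(x)|\le C(1+|x|)^Ka(x)^{\pm1}$. Leibniz's formula and $\mu_s^{1/2}/a=e^D$ yield (1). For $g\in\Theta$, they also bound the $L^2$ norms of $ga$ and $(ga)'$ on $[y-1,y+1]$ by the right side of (2). The Sobolev inequality on that interval gives (2). □

**Lemma 3.** Let $b\in L^2(P_Z)$, and let $\phi\in C_c^\infty$ be supported in $[-1,1]$. Define

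$$\Phi(z)=\int\phi(u)e^{uz}du,\qquad d\nu=b\,\Phi\,e^{-\kappa}\,dP_Z,\qquad L(\zeta)=\int e^{\zeta z}d\nu(z),\qquad \psi_y=\frac{\phi(\cdot-y)}{a}.$$

Then $L$ is entire, $\mathbb E(b(Z)T\psi_y(Z))=L(y)$ for real $y$, and

$$\int e^{xz}\,d|\nu|(z)\le C\|\phi\|_{L^1}\|b\|_Z\,e^{Cx^2}\qquad\text{for all }x\in\mathbb R .$$

*Proof.* The identity holds because $T\psi_y(z)=\Phi(z)e^{yz-\kappa(z)}$. For $P_Z$-almost every $z$,

$$|\Phi(z)|e^{xz-\kappa(z)}\le\|\phi\|_{L^1}\exp\big((|x|+1)|z|-c_0z^2+C_0\big)\le C\|\phi\|_{L^1}e^{Cx^2}.$$

This proves the bound, which in turn implies that $L$ is entire. □

**Lemma 4.** For every $\psi\in C_c^\infty\cap\Theta$,

$$\mathcal R_n\ge\|\psi\|_c\big(1-\sqrt{2n/\bar v}\,\|T\psi\|_Z\big).$$

*Proof.* We may assume $\|T\psi\|_Z^2\le\bar v/2$, since otherwise the right side is not positive. Under $P_\pm$, let $Y=\pm T\psi(Z)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\bar v/2)$ is independent of $(X,Z)$. Then $P_\pm\in\mathcal P$ and $g_{P_\pm}=\pm\psi$.

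The Kullback–Leibler divergence between the two samples is $4n\|T\psi\|_Z^2/\bar v$. By Pinsker's inequality, their total variation distance satisfies $\mathrm{TV}\le\sqrt{2n/\bar v}\,\|T\psi\|_Z$. Since $\|\widehat g-\psi\|_c+\|\widehat g+\psi\|_c\ge2\|\psi\|_c$, the average of the two risks is at least $\|\psi\|_c(1-\mathrm{TV})$. □

**Lemma 5.** For iid pairs $(\xi_i,Z_i)$,

$$\mathbb E\sup_t\Big|\frac1n\sum_{i=1}^n\xi_i\mathbb 1(Z_i\le t)-\mathbb E\big(\xi\mathbb 1(Z\le t)\big)\Big|\le4\sqrt{\mathbb E(\xi^2)/n}.$$

*Proof.* Symmetrize with random signs, at the cost of a factor 2. Condition on the data, sort by $Z_i$, and apply Doob's $L^2$ inequality to the partial sums. □

**Lemma 6.** Let $f$ be analytic in the open first quadrant and continuous on its closure. Let $A>0$. Suppose $|f(x+iy)|\le Me^{Ax^2}$ and $|f(x)|\le M$ for all $x,y\ge0$. Then $|f|\le M$ in the quadrant.

*Proof.* Fix $0<\theta<\pi/2$. The function $f(\zeta)\exp(iA\cot\theta\,\zeta^2/2)$ has modulus $|f(\zeta)|e^{-Axy\cot\theta}$. This is at most $M$ on both sides of the sector $0\le\arg\zeta\le\theta$, and at most $Me^{A|\zeta|^2}$ inside.

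The Phragmén–Lindelöf principle says that an analytic function of order less than $\pi/\theta$ in a sector of opening $\theta$ is bounded by its supremum on the sides (Conway 1978, corollary VI.4.2). Since $2<\pi/\theta$, the bound $M$ holds in the sector. Let $\theta\uparrow\pi/2$. □

**Lemma 7.** Let $\nu$ be a real signed measure with $\int e^{xz}d|\nu|\le Ce^{Cx^2}$ for all real $x$, and let $L(\zeta)=\int e^{\zeta z}d\nu$. If $|L(x)|\le Ce^{dx}$ for all $x\ge0$ and some real $d$, then $\nu$ vanishes on $(d,\infty)$.

*Proof.* After translating $\nu$ and changing the constants, we may assume $d=0$. By lemma 6 and $L(\bar\zeta)=\overline{L(\zeta)}$, the function $L$ is bounded on the right half plane.

Let $L_+$ be the transform of the restriction of $\nu$ to $(0,\infty)$. Then $L-L_+$ is bounded on the right half plane, and hence so is $L_+$. But $L_+$ is also bounded on the left half plane, and $L_+(x)\to0$ as $x\to-\infty$. By Liouville's theorem $L_+=0$. Uniqueness of Fourier transforms finishes the proof. □

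## B Proofs for section 3

*Proof of proposition 1.* Let $(u,b)\in\mathscr W\times L^2(P_Z)$ be orthogonal to $(\psi,T\psi)$ for every $\psi\in C_c^\infty$. It suffices to show that $(u,b)=0$.

1. **Bound the transform of $b$.** Apply lemma 3 with a nonnegative $\phi\neq0$, so that $\Phi>0$. By orthogonality and (1),
$$|L(y)|=|\langle u,\psi_y\rangle_s|\le C(1+|y|)^K\exp\Big(\sup_{|x-y|\le1}D(x)\Big).$$

2. **Locate the support of $b$.** For any real $d>d_+$, step 1 gives $|L(y)|\le Ce^{dy}$ for $y\ge0$. By lemma 7, $b(Z)=0$ almost surely on $\{Z>d\}$, and hence on $\{Z>d_+\}$. For any real $d<d_-$, step 1 gives $|L(y)|\le Ce^{dy}$ for $y\le0$. Applying lemma 7 to the reflection of $\nu$ shows that $b(Z)=0$ almost surely on $\{Z<d_-\}$.

3. **Conclude.** Since (C) fails and $Z$ has no atoms, these two events together have probability one. Thus $b=0$. Then $u$ is orthogonal to the dense set $C_c^\infty$, so $u=0$. □

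*Proof of proposition 2.* Define the seminorm $S(g)=\sup_t|\mathbb E(g(X)w(Z)\mathbb 1(Z\le t))|$.

1. **Population criterion.** By condition 1 and dominated convergence, $S$ is continuous on the compact set $2\Theta$ under locally uniform convergence. By condition 2, it vanishes there only at zero. So for each $\epsilon>0$ there is an $\eta>0$ such that $g\in2\Theta$ and $S(g)<\eta$ imply $\|g\|_c<\epsilon$. By condition 3 and Dini's theorem,
$$\alpha_k\equiv\sup_{g_0\in\Theta}\inf_{g\in\Theta_k}S(g-g_0)\to0.$$

2. **Uniform convergence.** Let $e_n=\sup_{g\in\Theta}|\widehat S_n(g)-S(g_P-g)|$. Given $M$ and $\epsilon$, choose $g_1,\dots,g_J\in\Theta$ such that each $g\in\Theta$ is within $\epsilon$ of one of them, uniformly on $[-M,M]$. Apply lemma 5 to $Yw(Z)$ and to each $g_j(X)\mathbb 1(|X|\le M)w(Z)$. This gives
$$\mathbb E_P(e_n)\le\frac{4\sqrt{\bar v}+4J\sup_{|x|\le M}F(x)}{\sqrt n}+2\epsilon+2\,\mathbb E\big(F(X)w(Z)\mathbb 1(|X|>M)\big).$$
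Letting $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$ shows that $\sup_P\mathbb E_P(e_n)\to0$.

3. **Combine.** We have $S(\widehat g-g_P)\le\alpha_{k_n}+2e_n+1/n$. So $\|\widehat g-g_P\|_c\to0$ in probability, uniformly in $P$. The loss is at most $2\mathcal R_0$, so its expectation also converges uniformly. □

Here and below, approximate minimizers can be chosen measurably from a countable dense subset.

*Proof of theorem 1.*

1. Choose a compact interval $I\subset(d_-,d_+)$ with $\mathbb P(Z\in I)>0$, and let $w=\mathbb 1_I$. By (2), there is an $\epsilon>0$ such that $F(x)a(x)e^{xz}\le Ce^{-\epsilon|x|}$ for all $x\in\mathbb R$ and $z\in I$. Since $\kappa(Z)\ge-C_0$, condition 1 of proposition 2 holds. Condition 2 follows from lemma 1, because a set of positive $P_Z$-probability is uncountable. Apply proposition 2 with $\Theta_k=\Theta$.

2. Let $\|g\|_s<B$. By proposition 1, there are $\psi_j\in C_c^\infty\cap\Theta$ with $\|\psi_j-g\|_s\to0$ and $\|T\psi_j\|_Z\to0$. Then $\|\psi_j\|_c\to\|g\|_c$. For fixed $n$, lemma 4 gives $\mathcal R_n\ge\|g\|_c$. The supremum over such $g$ is $\mathcal R_0$. □

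## C Proof of theorem 2

Extend $\omega$ to an even function with $\omega(x)=|x|$ on $[-1,1]$, and let $\ell(x)=\omega(x)/x$ for $x>0$. Then $\ell$ is nondecreasing and $\ell(x)/x$ is nonincreasing. In particular, $1\le\ell(x)\le x$ for $x\ge1$, and $\omega(|x|+1)\le4+4\omega(x)$. By continuity of $D$,

$$c\,\omega(x)-C\le D(x)\le C\omega(x)+C\qquad\text{for all }x.$$

Let $N\ge16$ and $r=\omega^{-1}(N)$. Then $\sqrt N\le r\le N$. Since $\Xi(N)=\int_1^r\ell(x)\,dx/x$, we have

$$1<\log r\le\Xi(N)\le N,\qquad \Xi(N)\ge\ell(r/2)\log2\ge\frac{\log 2}{2}\,\frac Nr. \tag{3}$$

For fixed $\gamma\in(0,1)$ and large $N$, we also have $\Xi(\gamma N)\asymp\Xi(N)$. Indeed, $r'=\omega^{-1}(\gamma N)$ is at least $\gamma r$. Hence $\Xi(N)-\Xi(\gamma N)\le\gamma^{-1}\ell(r')\log(1/\gamma)$, which is at most $C\,\Xi(\gamma N)$ by (3).

We use the maximum principle for subharmonic functions that are bounded above. For such functions, finitely many boundary points, including infinity, may be ignored.

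### C.1 The lower bound

**Lemma 8.** For every $A\ge1$ there is a $C_A\ge1$ with the following property. Let $N\ge16$, and let $f$ be entire and real on the real line, with

$$\log|f(x+iy)|\le A(N+x^2),\qquad\log|f(x)|\le A(1+\omega(x))$$

for all real $x,y$. Then $|f'|\le C_A\,\Xi(N)$ on $[-1,1]$.

*Proof.* Let $r=\omega^{-1}(N)$. Constants in this proof depend only on $A$ and $\omega$.

1. **A bound on a large disc.** We claim that $\log|f|\le C'N$ for $|\zeta|\le r$. If $\omega(x)=x^2$ on $[1,\infty)$, this is immediate from $r^2=N$. Otherwise $\omega(x)\le N(1+|x/r|^p)$ with $1\le p<2$. On the first quadrant, let
$$q(\zeta)=\frac{AN}{\cos(p\pi/4)}\,e^{-ip\pi/4}(\zeta/r)^p .$$
Then $\operatorname{Re}q(\zeta)\ge AN|\zeta/r|^p$. So $fe^{-q}$ satisfies the conditions of lemma 6 with $M=e^{2AN}$. Hence $\log|f|\le2AN+\operatorname{Re}q$, which proves the claim in this quadrant. Conjugation and the same argument for $f(-\zeta)$ cover the other three.

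2. **A bound near the real line.** Let $\chi(x)=A(1+\omega(x))$ for $|x|\le r$, and $\chi(x)=2C'N$ otherwise. Let $v$ be the Poisson integral of $\chi$ in the upper half plane. At every point of the semicircle $|\zeta|=r$, the set $\{|x|>r\}$ has harmonic measure $1/2$, so $v\ge C'N$ there. By the maximum principle, $\log|f|\le v$ in the upper half disc. For $|x_0|\le2$ and $0<y\le1$,
$$v(x_0+iy)\le A(1+\omega(4))+\frac{4y}\pi\int_{|x|>4}\frac{\chi(x)}{x^2}\,dx\le C+Cy\big(\Xi(N)+N/r\big).$$
By (3), the right side is at most $C+Cy\,\Xi(N)$.

3. **Cauchy's estimate.** By step 2 and conjugation, $|f|\le C$ on the disc of radius $1/\Xi(N)$ about any point of $[-1,1]$. Cauchy's estimate gives the result. □

*Proof of the lower bound.* Let $N=\log n\ge16$, and define

$$\varrho=\sup\big\{\psi(0):\psi\in C_c^\infty,\ \|\psi\|_s^2+n\|T\psi\|_Z^2\le1\big\}\le F(0)/B .$$

1. **Pass to the dual problem.** The map $(\psi,\sqrt n\,T\psi)\mapsto\psi(0)$ is a linear functional of norm $\varrho$ on a subspace of $\mathscr W\times L^2(P_Z)$. By the Riesz representation theorem, there is a $b$ with $\|b\|_Z\le\varrho\sqrt n$ such that
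$$|\psi(0)-\mathbb E(b(Z)T\psi(Z))|\le\varrho\|\psi\|_s\qquad\text{for all }\psi\in C_c^\infty. \tag{4}$$

2. **Test against narrow bumps.** Fix $\phi_1\in C_c^\infty$ supported in $[-1,1]$ with $\phi_1(0)=a(0)$. For $\beta\ge1$, let $\phi(x)=\phi_1(\beta x)$. Then $\|\phi\|_{m,2}\le C\beta^{m-1/2}$ and $\|\phi\|_{L^1}\le C$. Let $L$ and $\psi_y$ be as in lemma 3. By (1) and (4),
$$\big|\phi_1(-\beta y)/a(0)-L(y)\big|\le C_1\varrho\,\beta^{m-1/2}e^{C_1\omega(y)}\qquad\text{for all real }y, \tag{5}$$
where $C_1$ does not depend on $n$ or $\beta$.

3. **Bound $\varrho$ from below.** Suppose that
$$C_1e^{C_1}\varrho\,\beta^{m-1/2}\le1/4. \tag{6}$$
Then (5) gives $L(0)\ge3/4$ and $|L(1/\beta)|\le1/4$. By (5), (6), and lemma 3, $L$ satisfies the conditions of lemma 8 with a constant $A$ that does not depend on $n$ or $\beta$. The mean value theorem gives $1/2\le C_A\Xi(N)/\beta$. So (6) must fail for $\beta=3C_A\Xi(N)$. Hence $\varrho\ge c\,\Xi(N)^{-(m-1/2)}$.

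4. **Apply the two point bound.** Choose $\psi$ in the set defining $\varrho$ with $\psi(0)\ge\varrho/2$, and multiply it by $\min\{B,\sqrt{\bar v/8}\}$. Lemma 4 gives $\mathcal R_n\ge c\,\mu_c(0)\varrho$. □

### C.2 The upper bound

*Proof of the upper bound.* Choose $\tau\in(0,1]$ with $D\ge4\tau\omega-C$. Define

$$a_\tau(x)=a(x)\int_{-\tau}^\tau e^{sx}ds,\qquad G_g(\zeta)=\int g(x)a_\tau(x)e^{\zeta x}dx .$$

Notice that $a_\tau\ge2\tau a$.

1. **Bounds in strips.** Since $|x|\le\omega(x)$, for $j\le m$ we have
$$|a_\tau^{(j)}(x)|\le C(1+|x|)^Ka(x)e^{\tau|x|}\le C\mu_s(x)^{1/2}e^{-2\tau\omega(x)}.$$
Hence, uniformly over $g\in2\Theta$,
$$\|ga_\tau\|_{m,2}\le C,\qquad\|ga_\tau e^{2\tau\omega}\|_{L^2}\le C. \tag{7}$$
For $r\ge1$, let $t(r)=\tau\ell(r)$. Considering $|x|\le r$ and $|x|>r$ separately shows that $\ell(r)|x|\le\omega(r)+\omega(x)$. By (7) and the Cauchy–Schwarz inequality, there is a $C_2\ge1$ such that
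$$|G_g(\zeta)|\le C_2e^{\omega(r)}\qquad\text{for }|\operatorname{Re}\zeta|\le t(r),\ r\geq1,\ g\in2\Theta. \tag{8}$$
The function $G_g$ is continuous on each such strip and analytic in its interior.

2. **The estimator.** Let $N_0=\gamma\log n$, $r_0=\omega^{-1}(N_0)$, and $t_0=t(r_0)$, where $\gamma\le1/20$ is chosen below and $n$ is large. For real $|u|\le t_0$, Fubini's theorem gives
$$G_{g_P}(u)=\int_{u-\tau}^{u+\tau}Tg_P(z)e^{\kappa(z)}dz=\mathbb E\Big(\frac{Ye^{\kappa(Z)}}{f_Z(Z)}\mathbb 1(u-\tau<Z\le u+\tau)\Big).$$
Let $\widehat G(u)$ be the sample analog of the last expression. Let $\widehat g$ minimize $\sup_{|u|\le t_0}|\widehat G(u)-G_g(u)|$ over $\Theta$ to within $1/n$.

   Apply lemma 5 to $\xi=Ye^{\kappa(Z)}f_Z(Z)^{-1}\mathbb 1(|Z|\le t_0+\tau)$. Since $t_0^2\le\ell(r_0)^2\le N_0$,
$$\mathbb E_P\sup_{|u|\le t_0}|\widehat G(u)-G_{g_P}(u)|\le Ce^{CN_0}n^{-1/2}\le Cn^{-3/8}$$
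when $\gamma$ is small enough. Let $\Delta=\widehat g-g_P\in2\Theta$ and $G=G_\Delta/C_2$. By Markov's inequality, with probability at least $1-Cn^{-1/8}$,
$$\log|G|\le-\tfrac14\log n\le-5N_0\quad\text{on }[-t_0,t_0]. \tag{9}$$
Steps 3–5 take place on this event.

3. **From the segment to a disc.** By (8), (9), and the maximum principle in the half strip $\{|x|<t_0,\ y>0\}$,
$$\log|G(x+iy)|\le N_0-6N_0\cos\Big(\frac{\pi x}{2t_0}\Big)\exp\Big(-\frac{\pi y}{2t_0}\Big).$$
Since $\cos(\pi/8)e^{-\pi/8}>1/2$ and $G(\bar\zeta)=\overline{G(\zeta)}$, we obtain $\log|G|\le-2N_0$ for $|\zeta|\le t_0/4$.

4. **Along the imaginary axis.** Define
$$r_k=4^{-k}r_0,\qquad N_k=4^{-k}N_0,\qquad t_k=t(r_k),\qquad y_k=\tfrac14\sum_{j<k}t_j.$$
Let $k^*$ be the first $k$ with $r_k\le\sqrt{r_0}$. For large $n$ we have $r_{k^*}\ge1$. Since $\ell$ is nondecreasing, $t_{k+1}\le t_k$ and $\omega(r_k)\le N_k$.

   We claim that $\log|G|\le-2N_k$ on the disc $|\zeta-iy_k|\le t_k/4$, for all $k\le k^*$. Step 3 is the case $k=0$. Suppose the claim holds for some $k<k^*$. By (8), $\log|G|\le N_k$ on the concentric disc of radius $t_k$. Hadamard's three circles theorem gives
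$$\log|G|\le\tfrac12(-2N_k+N_k)=-2N_{k+1}$$
on the concentric disc of radius $t_k/2$. This disc contains the next one, which proves the claim.

   The discs with $k<k^*$ cover the segment from $0$ to $iy_{k^*}$. For these $k$ we have $N_k\ge N_0/\sqrt{r_0}\ge\sqrt{N_0}$. By monotonicity of $\ell$,
$$y_{k^*}\ge\frac{\tau}{4\log4}\int_{\sqrt{r_0}}^{r_0}\frac{\ell(x)}x\,dx\ge\frac{\tau}{8\log4}\,\Xi(N_0)\equiv\beta .$$
Thus $|G(iy)|\le\exp(-2\sqrt{N_0})$ for all $|y|\le\beta$.

5. **Fourier inversion.** The function $y\mapsto G_\Delta(iy)$ is the Fourier transform of $\Delta a_\tau$. Use step 4 for $|y|\le\beta$. For $|y|>\beta$, use the Cauchy–Schwarz inequality, Plancherel's theorem, and (7). This gives
$$\sup_x|\Delta(x)|a_\tau(x)\le\frac1{2\pi}\int|G_\Delta(iy)|\,dy\le C\beta e^{-2\sqrt{N_0}}+C\beta^{-(m-1/2)}.$$
Since $\beta\le N_0$, the first term on the right is of smaller order than the second. Since $\mu_c\le Ca_\tau$, we obtain $\|\Delta\|_c\le C\,\Xi(N_0)^{-(m-1/2)}$.

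6. **The risk.** The event on which (9) fails contributes at most $C\mathcal R_0n^{-1/8}$ to the risk, which is negligible by (3). Finally, $\Xi(N_0)\asymp\Xi(\log n)$. □

## D Proof for section 5

*Proof of proposition 3.* Let $h(z)=\mathbb E(Y\mid Z=z)$, which lies in $L^2(P_Z)$.

1. **Approximate by polynomials.** By proposition 1, there are $\psi_j\in C_c^\infty$ with $\|\psi_j-g^*\|_s\to0$ and $\|T\psi_j-h\|_Z\to0$. The Hermite expansion of $\psi_j$ converges to $\psi_j$ in the Sobolev norm of order $m$ with weight $e^{-x^2/2}$. Since $\delta>1/2$, this norm dominates $\|\cdot\|_s$ up to a constant. It also dominates $\|T\cdot\|_Z$, by Jensen's inequality. So we may replace the $\psi_j$ by polynomials $q_j$ with the same two limits. After multiplying by factors that tend to one, we may assume $q_j\in\Theta$.

2. **Bound the sample criterion.** Fix a polynomial $q$. Then $v(Z)=\operatorname{var}(Y-q(X)\mid Z)$ is integrable. The diagonal entries of $\Pi_n$ lie in $[0,1]$ and sum to at most $k_n$. Conditioning on the instruments gives, for every $M>0$,
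$$\mathbb E\,\widehat Q_n(q)\le\|h-Tq\|_Z^2+\frac1n\,\mathbb E\sum_{i=1}^n(\Pi_n)_{ii}v(Z_i)\le\|h-Tq\|_Z^2+\frac{Mk_n}n+\mathbb E\big(v(Z)\mathbb 1(v(Z)>M)\big).$$
Hence $\limsup_n\mathbb E\,\widehat Q_n(q_j)\le\|h-Tq_j\|_Z^2$ for each $j$. Let $g_n=q_{j(n)}$, where $j(n)\to\infty$ slowly enough that $g_n\in\Theta_{J_n}$ for large $n$ and $\mathbb E\,\widehat Q_n(g_n)\to0$. This proves part 1.

3. **The penalized estimator.** Take $g^*=0$ in steps 1 and 2, and let $\bar\lambda_n=(\mathbb E\,\widehat Q_n(g_n))^{1/2}+1/n$. Comparing the penalized criterion at $\tilde g$ and at $g_n$ gives
$$\|\tilde g\|_s\le\widehat Q_n(g_n)/\lambda_n+\|g_n\|_s.$$
For $\lambda_n\ge\bar\lambda_n$, the expectation of the right side is at most $\bar\lambda_n+\|g_n\|_s$, which tends to zero. This proves part 2. □
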